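\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem*{question}{Main Question}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Causal Price of Consistency: Permanent Information Loss in Local Training on Autoregressive Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local training removes the backward pass between the chunks of a sequence model. In ZeroLock, each chunk minimizes a task loss plus a consistency loss through a frozen head, and it forwards only its hidden state. We show that, under a causal mask, the consistency loss can destroy information permanently, even with unlimited data, unlimited chunk capacity and exact optimization. We study squared loss, a readout that determines the state, and linear autoregressive sources. Chunks are arbitrary causal maps if the source is Gaussian, and linear otherwise. For an infinite context, we prove that depth drives the loss to the Bayes loss if and only if an explicit sequence of polynomials has no zero in the unit disc. For scalar sources with bounded, delayed and spectrally spread dependence, a constant fraction of the predictable variance is lost under every schedule that keeps a fixed minimum weight on consistency. For a family of second-order sources, we compute the limit as the task weight vanishes. The retained fraction tends to $2/e$ for weak copying and to $1/2$ for strong copying, and on other sources it is arbitrarily small. Finally, for finite Gaussian sequences, noisy links with $b$ bits of precision and nondegenerate schedules, we find the exact rate of linear side information that a link needs. Above this rate, the irrecoverable loss at a fixed depth is exponentially small in $b$. Below it, the loss is $\Omega(1/b)$ once the sequence is longer than a constant times $b$.
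\end{abstract}

\section{Introduction}

A model that does not fit on one device is cut into chunks of consecutive layers and trained as a pipeline. Under backpropagation (BP), a chunk cannot update until the later chunks return a gradient \cite{jaderberg}. Local training avoids this wait by giving each chunk its own objective \cite{belilovsky}, and it is now being applied to causal sequence models \cite{zerolock,lopt,moon}.

ZeroLock, due to Dai et al. \cite{zerolock}, combines three design choices. All chunks are read through the same frozen head. Each chunk minimizes a task loss with weight $\alpha$ plus a \emph{consistency loss} with weight $1-\alpha$, which keeps its prediction near that of the previous chunk. Each chunk computes its output from the previous hidden state alone. The intended effect is that the prediction improves a little in every chunk. Existing theory leaves two gaps in this picture:
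\begin{itemize}
\item \textbf{The Limit in Depth Is Unknown:} The analysis in \cite{zerolock} gives a descent inequality across chunks and a rate of convergence to stationary points of the local losses. Neither identifies the loss that a deep, fully trained pipeline reaches.
\item \textbf{Known Failures Have Other Causes:} Local training is known to fail when a chunk is too weak to see any signal \cite{barak}, or when a greedy task loss discards useful features \cite{infopro,allenzhu}. One would expect strong chunks and a consistency loss to protect against both.
\end{itemize}

These gaps lead to the following question.
\begin{question}
If every chunk has unlimited capacity and minimizes its local objective exactly, does a deep causal pipeline reach the end-to-end optimum?
\end{question}

The answer is no, and the cause is the consistency loss. Consider the noisy copy task $x_{i+1}=w x_{i-1}+\text{noise}$. Consistency moves the state gradually from the current token to the best prediction, through the mixtures $\theta x_i+(1-\theta)wx_{i-1}$ with $\theta$ decreasing from one to zero. To continue, the next chunk must separate the two terms. The causal recursion that does so multiplies errors by $(1-\theta)w/\theta$ at every position. Once this factor exceeds one, part of $x_i$ can be read only from later positions. The causal mask hides those positions from every downstream chunk. This raises three questions:
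\begin{itemize}
\item[Q1] Exactly when is information lost?
\item[Q2] How much is lost, and can the schedule of $\alpha$ prevent it?
\item[Q3] Does the loss occur at finite length and precision, and what must the stages exchange to avoid it?
\end{itemize}
Q2 and Q3 are harder than Q1. After the first loss the states are no longer mixtures, and each chunk changes the statistical problem faced by the next.

The closest works on local training do not address these questions. Wang et al. \cite{infopro} identify information collapse experimentally and counter it with a reconstruction loss, which Shi et al. \cite{lopt} also use. Moon et al. \cite{moon} measure the gap to BP in language model pretraining. Wu et al. \cite{wu} prove a conditional contraction of the representation kernel, under independent layer weights, in their study of Forward-Forward. Kearns et al. \cite{kearns} study learners that forward only predictions, but those learners share one label and observe features of their own.

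Several of our ingredients are classical. A filter with a zero in the unit disc has no stable causal inverse, and Beurling's theorem \cite{beurling} describes what its output retains. Economists use this fact to explain why observed series can hide shocks \cite{lippi,rondina}. Topological obstructions for near-identity networks are known for static inputs \cite{bartlett,dupont}. Our answer to Q3 has the form of the data-rate theorem of control \cite{tatikonda,nair}, and its converse builds on the entropy gain of non-minimum-phase filters \cite{derpich}. What is new is the analysis of how local training creates these zeros, how they accumulate with depth, and what they cost.

Our contributions are as follows. They concern squared loss, a readout that determines the state, and linear autoregressive sources. The first three assume an infinite context.
\begin{itemize}
\item Exact Criterion: For Q1, Theorem \ref{thm:criterion} characterizes, in every dimension, the sources and schedules for which the Bayes loss is reached. If the determinant of the Bayes filter has an isolated zero in the unit disc, every schedule with all weights $\alpha<1$ fails.
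\item Constant Loss: For Q2, Theorem \ref{thm:constant} shows that scalar sources with bounded, delayed and spectrally spread dependence lose a constant fraction of their predictable variance. The constant is uniform over the delay, the depth and all schedules with $\alpha\le\bar\alpha<1$. Under a correlation condition, Proposition \ref{prop:gradual} extends the obstruction to all scalar linear time-invariant networks that improve gradually, however they are trained.
\item Exact Price: Theorem \ref{thm:price} gives the limit in closed form, as $\alpha\to0$, for second-order scalar sources with a positive second coefficient. On some of them almost nothing is retained.
\item Sharp Repair Rate: For Q3, Theorem \ref{thm:rate} treats finite Gaussian sequences and noisy links. It identifies the critical rate of linear side information on each link, excluding finitely many values of $\theta$. Without side information, a constant loss remains unless the number of bits of precision grows linearly with the sequence length.
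\end{itemize}
We do not claim these results for nonlinear transformers over a finite vocabulary (see Remark \ref{rem:scope}). Section \ref{sec:analysis} treats Q1 and Q2, and Section \ref{sec:link} treats Q3. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

\section{Local Training Model and Analysis}\label{sec:analysis}

\subsection{Local Training Model}

\textbf{Source:} Let $z$ denote the delay $zx_i=x_{i-1}$, and let $\D$ be the open unit disc. The tokens $x_i\in\R^d$, $i\in\mathbb{Z}$, form a centered stationary process with
\begin{equation}\label{eq:source}
x_{i+1}=y_i+\Sigma^{1/2}\varepsilon_{i+1},\qquad y_i=W(z)x_i .
\end{equation}
Here $W(z)=\sum_{j=0}^{p-1}W_jz^j$ has real matrix coefficients, and $\Sigma\succ0$. The innovation $\varepsilon_{i+1}$ has identity covariance, and it has mean zero given the past. We assume stability, that is, $\det(I-zW(z))\ne0$ for $|z|\le1$. Thus $x=G(z)\varepsilon$ with $G=(I-zW)^{-1}\Sigma^{1/2}$, and $y_i$ is the Bayes prediction of $x_{i+1}$.

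\textbf{Chunks and Readout Head:} The input state is $h_{0,i}=x_i$. Chunk $k$ computes $h_{k,i}\in\R^d$ from $(h_{k-1,j})_{j\le i}$. The frozen head is the identity, so $h_{k,i}$ is both the state and the prediction. This agrees with the convergence analysis in \cite{zerolock}, which treats a chunk as a map from one readout to the next.

\begin{assumption}[Chunk Class]\label{ass:class}
One of the following holds. (G) The source is Gaussian, and a chunk may be any measurable causal map. (L) A chunk may be any linear causal map, that is, the coordinates of $h_{k,i}$ range over the closed linear span of those of $(h_{k-1,j})_{j\le i}$.
\end{assumption}
Case (L) includes binary tokens $x_i=\pm1$ with conditional mean $y_i$, where $\sum_j|W_j|<1$.

\textbf{Local Objective:} Given the earlier chunks, chunk $k$ exactly minimizes
\begin{equation}\label{eq:local}
\alpha_k\E\|h_{k,i}-x_{i+1}\|^2+(1-\alpha_k)\E\|h_{k,i}-h_{k-1,i}\|^2 .
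\end{equation}
This is the objective of \cite{zerolock} with the quadratic Bregman divergence. For Gaussian predictive distributions with a fixed isotropic covariance, it is cross-entropy plus KL divergence, up to constants. A \emph{schedule} is a sequence $\alpha_k\in(0,1)$ for which $\theta_k=\prod_{j\le k}(1-\alpha_j)$ tends to zero. Every finite sequence of such weights extends to a schedule. We write
\[
t_k=\frac{\theta_k}{1-\theta_k},\qquad \gamma_k=\frac{\alpha_k}{\theta_k}=\frac1{\theta_k}-\frac1{\theta_{k-1}} .
\]

\textbf{Performance Measures:} The \emph{excess loss} $\cE_k=\E\|h_{k,i}-y_i\|^2$ is the task loss minus the Bayes loss. The end-to-end optimum has zero excess loss, since one chunk can apply $W$ and the others the identity. Let $\cH_{k,i}$ be the closed span of the coordinates of $(h_{k,j})_{j\le i}$. Let $\hat y_{k,i}$ be the coordinatewise orthogonal projection of $y_i$ onto $\cH_{k,i}$. The \emph{floor}
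\[
\phi_k=\E\|y_i-\hat y_{k,i}\|^2
\]
is the least excess loss that any chunks placed after chunk $k$ could reach. Finally, define the \emph{ideal state} $m_k$ by
\begin{equation}\label{eq:ideal}
m_k=M_k(z)x,\qquad M_k=\theta_kI+(1-\theta_k)W .
\end{equation}

\subsection{Theoretical Analysis: Chunk-Wise Information Loss}

We first solve the local problem.

\begin{lemma}[Local Optimum]\label{lem:local}
Under Assumption \ref{ass:class},
\begin{equation}\label{eq:recursion}
h_k=(1-\alpha_k)h_{k-1}+\alpha_k\hat y_{k-1}.
\end{equation}
The floors $\phi_k$ are nondecreasing, the excess losses $\cE_k$ are nonincreasing, and both converge to the same limit $\cE_\infty$. Moreover,
\begin{equation}\label{eq:deviation}
\E\|h_{k,i}-m_{k,i}\|^2\le(1-\theta_k)^2\phi_{k-1}.
\end{equation}
\end{lemma}
\begin{proof}
Up to a constant, \eqref{eq:local} is the mean squared distance from $h_{k,i}$ to $\alpha_kx_{i+1}+(1-\alpha_k)h_{k-1,i}$. In case (L), the minimizer is the projection of this vector onto $\cH_{k-1,i}$. In case (G), it is the conditional expectation, which equals the projection because all states are jointly Gaussian by induction. Since $\varepsilon_{i+1}\perp\cH_{k-1,i}$, we obtain \eqref{eq:recursion}.

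It follows that $\cH_{k,i}\subseteq\cH_{k-1,i}$. Hence $\phi_k$ is nondecreasing and $\hat y_{k,i}$ converges in $L^2$. By convexity, $\cE_k\le(1-\alpha_k)\cE_{k-1}+\alpha_k\phi_{k-1}\le\cE_{k-1}$. Unrolling \eqref{eq:recursion} gives
\begin{equation}\label{eq:unroll}
h_k=\theta_kx+\theta_k\sum_{j=1}^k\gamma_j\hat y_{j-1},\qquad \theta_k\sum_{j=1}^k\gamma_j=1-\theta_k .
\end{equation}
The triangle inequality yields \eqref{eq:deviation}. Since $\theta_k\to0$, the weighted averages $h_{k,i}$ have the same limit as $\hat y_{k,i}$.
\end{proof}

So the loss does decrease with depth, as \cite{zerolock} anticipates. The next theorem determines whether it decreases to the Bayes loss.

\begin{theorem}[Exact Criterion]\label{thm:criterion}
Under Assumption \ref{ass:class}, exactly one of the following holds.
\begin{itemize}
\item[(i)] No polynomial $\det M_k$ has a zero in $\D$. Then $\cE_K=\theta_K^2\cE_0$ for all $K$.
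\item[(ii)] There is a first $k$ for which $\det M_k$ has a zero $a\in\D$. Then, at every depth $K$,
\begin{equation}\label{eq:firstloss}
\cE_K\ge\lambda_{\min}(\Sigma)\,\frac{t_k^2\,(1-|a|^2)}{|1+at_k|^2}>0 .
\end{equation}
\end{itemize}
If $\det W$ has an isolated zero in $\D$, then (ii) holds for every schedule.
\end{theorem}
\begin{proof}
Suppose that $h_k=m_k$ and that $q=\det M_k$ has no zero in $\D$. Applying the adjugate of $M_k$ shows that the coordinates of $q(z)x_j$ lie in $\cH_{k,i}$ for $j\le i$. For $r<1$, the filter $1/q(rz)$ is causal and stable. On the unit circle, $q(z)/q(rz)$ is bounded by $2^{\deg q}$ and tends to one almost everywhere as $r\to1$. By dominated convergence, the coordinates of $x_i$ lie in $\cH_{k,i}$. Hence $\phi_k=0$ and $h_{k+1}=m_{k+1}$. Since $m_K-y=\theta_K(x-y)$, induction proves (i).

In case (ii), the same induction gives $h_k=m_k$. Choose $v\ne0$ with $M_k(a)v=0$, so that $W(a)v=-t_kv$. Define
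\[
u=G(a)^{-1}v=(1+at_k)\Sigma^{-1/2}v,\qquad \zeta=\sum_{j\ge0}a^ju^\top\varepsilon_{-j}.
\]
For a square-summable causal filter $F$ and $l\ge0$, we have $\E[(F(z)\varepsilon_{-l})\zeta]=a^lF(a)u$. Taking $F=M_kG$ shows that $\zeta\perp\cH_{k,0}$. Taking $F=WG$ then gives $\E[(y_0-\hat y_{k,0})\zeta]=-t_kv$. By Cauchy--Schwarz,
\[
t_k^2\|v\|^2\le\phi_k\,\E|\zeta|^2=\phi_k\,\frac{\|u\|^2}{1-|a|^2}.
\]
Since $\cE_K\ge\cE_\infty\ge\phi_k$, this proves \eqref{eq:firstloss}. The last claim follows from Hurwitz's theorem, because $\det M_k\to\det W$ uniformly on $\D$.
\end{proof}

The failure comes from the causal mask. Unless $\det M_k\equiv0$, the two-sided sequence $m_k$ still determines $x$, so a reconstruction test on whole sequences detects no loss. Also, if $W$ is a constant matrix, then $M_k$ is singular for at most $d$ values of $\theta_k$. With delays, every schedule fails on an open set of sources.

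\begin{remark}\label{rem:scope}
Assumption \ref{ass:class} matters. Take a finite vocabulary, a finite length, exact arithmetic and unrestricted chunks. Two distinct prefixes then have the same ideal states for at most one value of $\theta$, so a generic schedule loses nothing. We also do not model the normalization and softmax of a language model head.
\end{remark}

\subsection{Theoretical Analysis: A Constant Fraction Is Lost}

The bound \eqref{eq:firstloss} is weak when the task weights are small, because the first zero then lies close to the unit circle. One might hope that a slow schedule makes the total loss negligible. We show that it does not.

In the rest of Section \ref{sec:analysis}, $d=1$, and we normalize $\Sigma=1$. We write $\|\cdot\|_q$ for the normalized $L^q$ norm on the unit circle. The Hardy space $H^2$ consists of the power series with square-summable coefficients. We use standard facts of function theory as in \cite{garnett}.

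\begin{theorem}[Constant Loss]\label{thm:constant}
For all $B\ge1$ and $\bar\alpha<1$ there is $c>0$ with the following property. Suppose that $W$ is supported on the lags in $[m,Bm]$ for some integer $m\ge1$, and that
\[
\|W\|_\infty\le\tfrac12,\qquad \|W\|_4\le B\|W\|_2 .
\]
Then, under Assumption \ref{ass:class}, every schedule with $\sup_k\alpha_k\le\bar\alpha$ has $\cE_K\ge c\,\E y_0^2$ at every depth $K$.
\end{theorem}

The schedule may depend on the source. The condition on $\|W\|_4$ holds for every filter with at most $B^2$ nonzero coefficients. It also holds with probability at least $1-3/B^4$ when the direction of the coefficient vector is uniformly random, because then $\E(\|W\|_4^4/\|W\|_2^4)\le3$.

The proof magnifies the disc near one boundary point. The following lemma shows that a delayed filter must take small negative values there.

\begin{lemma}[Negative Values]\label{lem:values}
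For $C_1\ge1$ and $c_1>0$ there is $t_*\in(0,1]$ with the following property. Let $f$ be analytic on $\re s>1$, with
\[
|f(s)|\le C_1|1+s|e^{-\re s},\qquad |f(2)|\ge c_1 .
\]
Then $f$ takes the value $-t$ for every $t\in(0,t_*]$.
\end{lemma}
\begin{proof}
Suppose that $f$ omits $-t$, where $t\le1$. Let $g=\log(1+f/t)$, with the branch for which $g(s)=O(se^{-s})$ as $s\to+\infty$ along the real axis. Put $\Lambda=\log(2C_1/t)$ and $\Gamma(s)=\Lambda+\log(1+s)$. Then $\re g\le\re\Gamma$, and hence
\[
|2\re\Gamma-g|\ge\max(|g|,\Lambda).
\]
Also, $|2\Gamma-2\re\Gamma|\le\pi$. For small $t$, the function $\psi=g/(2\Gamma-g)$ is therefore analytic and bounded by $(1-\pi/\Lambda)^{-1}$.

For $0<r<1$, the function $e^{r(s-1)}\psi(s)$ has exponential type. It is bounded on the real half-axis and near the line $\re s=1$. Apply the Phragm\'en--Lindel\"of principle in the two quadrants and then in the half-plane, and let $r\to1$. This gives $|\psi(2)|\le e^{-1}(1-\pi/\Lambda)^{-1}\le1/2$ for small $t$. Since $g=2\Gamma\psi/(1+\psi)$ and $\Gamma(2)$ is real,
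\[
\re g(2)\le2\Gamma(2)\frac{|\psi(2)|}{1+|\psi(2)|}\le\frac23(\Lambda+\log3).
\]
But $\re g(2)\ge\log(c_1/t-1)=\Lambda-O(1)$. This is a contradiction once $t$ is small in terms of $C_1$ and $c_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Put $\eta=e^{-8B}/(12B^4)$. Take $t_*$ from Lemma \ref{lem:values} with $C_1=\eta^{-1/2}$ and $c_1=e^{-2B}/\sqrt2$. The spectral density of $x$ lies in $[4/9,4]$. So each state has the form $F(z)x$ with $F\in H^2$, and its variance is comparable to $\|F\|_2^2$.

Let $\tau=\|W\|_2$ and $V=W/\tau$. If the theorem fails, there is a sequence of sources and schedules with $\cE_\infty/\tau^2\to0$. All limits below are along this sequence.

\emph{Step 1: Zeros are inherited.} Let $k\ge1$ be the first index with $t_k\le t_*\tau$. Then $\theta_{k-1}\ge t_*\tau/2$ and $t_k\ge(1-\bar\alpha)\theta_{k-1}$. Thus
\[
t=t_k/\tau\in[(1-\bar\alpha)t_*/2,\ t_*].
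\]
By Lemma \ref{lem:local}, the filters of $h_k$ and $\hat y_k$ are
\[
(1-\theta_k)\tau\,(t+V-e_1)\quad\text{and}\quad\tau\,(V-e_2),
\]
where $\|e_1\|_2,\|e_2\|_2\to0$. The second filter is an $H^2$ limit of polynomial multiples of the first. Hence every zero of $t+V-e_1$ in $\D$ is a zero of $V-e_2$, and therefore of $t-e_1+e_2$.

\emph{Step 2: Choice of a boundary point.} For an angle $\varphi$, let $z_\varphi(s)=e^{\ii\varphi-s/m}$. For $F\in H^2$, let $\Pi_F$ be the Poisson integral of $|F|^2$. Subharmonicity and Harnack's inequality in the right half-plane give
\begin{equation}\label{eq:harnack}
|F(z_\varphi(s))|^2\le|1+s|^2\,\Pi_F(z_\varphi(1)),\qquad\re s\ge1 .
\end{equation}
The mean of $\Pi_F(z_\varphi(1))$ over $\varphi$ is $\|F\|_2^2$.

The mean of $|V(z_\varphi(2))|^2$ is at least $e^{-4B}$, and the mean of its square is at most $B^4$. By the Paley--Zygmund inequality, $|V(z_\varphi(2))|\ge c_1$ for a fraction at least $3\eta$ of the angles. Write $V=z^mU$, so that $\|U\|_2=1$. By Markov's inequality, one of these angles also satisfies
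\begin{align*}
\Pi_U(z_\varphi(1))&\le1/\eta,\\
(\Pi_{e_1}+\Pi_{e_2})(z_\varphi(1))&\le(\|e_1\|_2^2+\|e_2\|_2^2)/\eta .
\end{align*}

\emph{Step 3: Passage to the limit.} By \eqref{eq:harnack}, the functions $V\circ z_\varphi$ satisfy the hypotheses of Lemma \ref{lem:values}. Along a subsequence, they converge locally uniformly to a function $f$ that also satisfies them, and $t\to t'\in(0,t_*]$. By \eqref{eq:harnack} again, $e_1\circ z_\varphi$ and $e_2\circ z_\varphi$ tend to zero locally uniformly. So, on any compact set, $(t-e_1+e_2)\circ z_\varphi$ eventually has no zero. By Step 1, neither does $(t+V-e_1)\circ z_\varphi$. Its limit $t'+f$ is not identically zero, since $f(s)\to0$ as $s\to+\infty$. Hurwitz's theorem shows that $f$ omits $-t'$, contrary to Lemma \ref{lem:values}.
\end{proof}

For linear layers, the obstruction does not depend on the particular objective \eqref{eq:local}. It applies to gradual improvement in general.

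\begin{proposition}[Gradual Networks]\label{prop:gradual}
Let $d=1$. Suppose that $W$ has a zero in $\D$ and that $\E x_0x_1>\frac12\E x_0^2$. Then there are $\delta,c>0$ with the following property. Let $h_0=x$ and $h_k=A_k(z)h_{k-1}$, where the $A_k$ are arbitrary bounded analytic functions on $\D$ with real coefficients. If $\cE_k\le\cE_0$ and $\E|h_{k,i}-h_{k-1,i}|^2\le\delta$ for all $k\le K$, then $\cE_K\ge c$.
\end{proposition}
\begin{proof}
Otherwise there are networks with $\delta\to0$ and $\cE_K\to0$. Write $h_k=F_k(z)x$. Then $F_K\to W$ in $H^2$, so $F_K$ eventually has a zero in a fixed disc $|z|\le r<1$. Since $F_0=1$, there is a first $k\ge1$ for which $F_k$ has such a zero $a$.

Along a subsequence, $a\to a'$, and $F_{k-1}$ and $F_k$ converge weakly, hence locally uniformly, to the same $F\in H^2$. The correlation hypothesis says that $\cE_0<\E y_0^2$. Since $\E|F(z)x_0-y_0|^2\le\cE_0$, we have $F\not\equiv0$. By Hurwitz's theorem, $F_{k-1}$ and $F_k$ eventually have the same number of zeros in a small disc around $a'$. But $F_k=A_kF_{k-1}$ has all the zeros of $F_{k-1}$, with multiplicity, and also the new zero $a$.
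\end{proof}

A chunk that does no worse than the identity on \eqref{eq:local} satisfies
\[
\alpha_k\cE_k+(1-\alpha_k)\E|h_{k,i}-h_{k-1,i}|^2\le\alpha_k\cE_{k-1}.
\]
For small task weights, Proposition \ref{prop:gradual} therefore covers linear time-invariant chunks with limited capacity and inexact training.

\subsection{Theoretical Analysis: The Exact Price}

We now follow the recursion through all its zeros for the sources $W=w_0+w_1z$ with $w_1>0$. Stability means $|w_0|+w_1<1$. If $w_0\ge w_1$, nothing is lost, by Theorem \ref{thm:criterion}. For the remaining case, let $\lambda_1>0>\lambda_2$ be the roots of $\lambda^2=w_0\lambda+w_1$, and define
\[
\varrho_0=\frac{\lambda_2^2(1+\lambda_1)}{\lambda_1^2(1+\lambda_2)},\qquad \beta=\frac{(1-\lambda_1)(1+\lambda_2)}{\lambda_1-\lambda_2}.
\]

\begin{theorem}[Exact Price]\label{thm:price}
Let $w_1>\max(0,w_0)$ and $|w_0|+w_1<1$. Under Assumption \ref{ass:class}, as $\bar\alpha=\sup_k\alpha_k\to0$, the retained variance is
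\begin{equation}\label{eq:price}
\E y_0^2-\cE_\infty=\frac{\lambda_1^4\,\varrho_0^{-\beta}}{(1+\lambda_1)^2}\,\E(x_0+x_1)^2+O(\bar\alpha).
\end{equation}
The implied constant depends only on $w_0$ and $w_1$.
\end{theorem}
\begin{proof}
Here we represent $F(z)\varepsilon$ by $F\in H^2$, which is an isometry. The positive constants $c,C$ depend only on $w_0,w_1$. Put $\omega_j=(1-\lambda_j)/(1+\lambda_j)$, so that $\omega_2>1>\omega_1>0$ and $\beta=2\omega_1/(\omega_2-\omega_1)$.

\emph{Step 1: Projections.} With $b_j=\lambda_j^2/(\lambda_1-\lambda_2)$, the Bayes prediction is
\[
GW=\frac{b_1}{1-\lambda_1z}-\frac{b_2}{1-\lambda_2z}.
\]
Let $\Theta$ be a finite Blaschke product with real coefficients. The projection of $1/(1-\lambda_jz)$ onto $\Theta H^2$ is $\Theta(\lambda_j)\Theta(z)/(1-\lambda_jz)$. Hence the projection of $GW$ is $\Theta GZ$, where
\[
Z(z)=b_1\Theta(\lambda_1)(1-\lambda_2z)-b_2\Theta(\lambda_2)(1-\lambda_1z).
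\]
With $P=b_1(1+\lambda_2)\Theta(\lambda_1)$ and $\varrho=\varrho_0\Theta(\lambda_2)/\Theta(\lambda_1)$,
\begin{equation}\label{eq:Z}
Z(-1)=P(1-\varrho),\qquad Z(1)=P(\omega_2-\varrho\,\omega_1).
\end{equation}
For $\Theta=1$ we have $Z=W$, and $W(-1)<0$ gives $\varrho_0>1$. Choose $\mu\in(0,1)$ with $W(1)-\mu W(-1)>0$. This is possible because the expression equals $2w_1$ at $\mu=1$. The ratio $(Z(1)-\mu Z(-1))/P$ is affine in $\varrho$ and positive at $\varrho=1$ and $\varrho=\varrho_0$. Thus
\begin{equation}\label{eq:push}
Z(1)-\mu Z(-1)\ge cP\qquad\text{if }P>0,\ 1\le\varrho\le\varrho_0 .
\end{equation}

\emph{Step 2: One chunk.} We maintain a representation $h_k/\theta_k=\Theta_kGO_k$, starting from $\Theta_0=O_0=1$. Here $O_k$ is a real polynomial of degree at most one, with
\[
S_k=O_k(1)>0,\qquad D_k=O_k(-1)\ge0 .
\]
Such an $O_k$ has no zero in $\D$. As in the proof of Theorem \ref{thm:criterion}, the past of $h_k$ then spans $\Theta_kH^2$. Let $Z_k,P_k,\varrho_k$ correspond to $\Theta_k$. By \eqref{eq:recursion},
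\[
h_k/\theta_k=\Theta_{k-1}G\tilde O,\qquad\tilde O=O_{k-1}+\gamma_kZ_{k-1}.
\]
Put $S_k=\tilde O(1)$ and $\tilde D_k=\tilde O(-1)$. Step 3 verifies that $S_k>0$. Let $\kappa_k=\max(0,-\tilde D_k/S_k)$, and define
\[
Q_\kappa(z)=\frac{(1+z)-\kappa(1-z)}{(1+z)+\kappa(1-z)}.
\]
Then $Q_0=1$, and $Q_\kappa$ is a Blaschke factor for $\kappa>0$. We have $\tilde O=Q_{\kappa_k}O_k$, where $O_k(1)=S_k$ and
\begin{equation}\label{eq:reflect}
D_k=|\tilde D_k|=D_{k-1}+\gamma_kZ_{k-1}(-1)+2\kappa_kS_k .
\end{equation}
So $\Theta_k=\Theta_{k-1}Q_{\kappa_k}$. For $\kappa\le\kappa_*=1/(2\omega_2)$,
\begin{equation}\label{eq:factor}
\log Q_\kappa(\lambda_j)=-2\operatorname{artanh}(\kappa\omega_j).
\end{equation}
Such a factor lowers $\log\varrho$ by at least $2\kappa(\omega_2-\omega_1)$.

\emph{Step 3: All factors are small.} Suppose that the representation holds before chunk $k$, that $\kappa_j\le\kappa_*$ for $j<k$, and that $\varrho_{k-1}>1$. Then $\sum_{j<k}\kappa_j\le C$, and so $c\le P_j\le C$ for $j<k$. Let $T_j=S_j-\mu D_j$. By \eqref{eq:push}, for $1\le j<k$,
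\[
T_j\ge(T_{j-1}+c\gamma_j)\frac{1-\mu\kappa_j}{1+\mu\kappa_j},\qquad T_0=1-\mu .
\]
The product of these fractions is bounded below by a positive constant. Using \eqref{eq:push} once more,
\[
S_k-\mu\tilde D_k\ge c\Bigl(1+\sum_{j\le k}\gamma_j\Bigr)=\frac c{\theta_k}.
\]
Also, $\tilde D_k\ge-C\gamma_k\ge-C\bar\alpha/\theta_k$. For small $\bar\alpha$, it follows that $S_k\ge c/(2\theta_k)$ and $\kappa_k=O(\bar\alpha)\le\kappa_*$. The induction therefore continues while $\varrho_{k-1}>1$.

If $\varrho_k\le1$ at some point, then $Z_k(\pm1)\ge0$ by \eqref{eq:Z}. From then on the representation persists with no new factor. In either case, $\varrho_k$ decreases to a limit $\varrho_\infty\ge1-O(\bar\alpha)$, and $\sum_j\kappa_j\le C$.

\emph{Step 4: The limit.} Suppose that $\varrho_\infty>1$. Then $Z_j(-1)\le-c'$ for some $c'>0$ and all $j$. Summing \eqref{eq:reflect} and using $S_j\le C/\theta_j$ gives
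\[
0\le\theta_kD_k\le\theta_k-c'(1-\theta_k)+C\sum_{j\le k}\kappa_j\frac{\theta_k}{\theta_j}.
\]
The last sum tends to zero by dominated convergence, which is a contradiction. Hence $\varrho_\infty=1-O(\bar\alpha)$. By \eqref{eq:factor},
\[
2\sum_j\kappa_j=\frac{\log\varrho_0}{\omega_2-\omega_1}+O(\bar\alpha),
\]
and so $\lim_k\Theta_k(\lambda_1)=\varrho_0^{-\beta/2}+O(\bar\alpha)$. Substituting in \eqref{eq:Z} gives
\[
\lim_kZ_k(z)=\frac{\lambda_1^2\,\varrho_0^{-\beta/2}}{1+\lambda_1}\,(1+z)+O(\bar\alpha)
\]
coefficientwise. Since $\E y_0^2-\phi_k=\|GZ_k\|_2^2$, the result follows.
\end{proof}

For the copy task, $w_0=0$ and $w_1=\lambda^2$ with $0<\lambda<1$. As $\bar\alpha\to0$, the retained fraction of $\E y_0^2$ tends to
\begin{equation}\label{eq:copy}
\frac{2}{(1+\lambda)^2}\left(\frac{1-\lambda}{1+\lambda}\right)^{(1-\lambda)^2/(2\lambda)}.
\end{equation}
This tends to $2/e$ as $\lambda\to0$ and to $1/2$ as $\lambda\to1$.\footnote{The constant $2/e$ is familiar from coefficient problems for zero-free analytic functions \cite{hummel}. We use no result on those problems.} In the second limit $\E y_0^2\to\infty$ while the Bayes loss equals one. So the ratio of the trained loss to the Bayes loss is unbounded. If instead $w_0\in(-1,0)$ is fixed and $w_1\to0$, then $\lambda_1\to0$ and the limiting retained fraction tends to zero.

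\section{Inter-Stage Link Design}\label{sec:link}

On a finite sequence, $M_k$ acts as a block triangular matrix, which is invertible whenever $M_k(0)$ is. In exact arithmetic nothing is then lost. We show that the loss returns at finite precision, and we determine how much side information removes it.

\subsection{Link Model}

\textbf{Sequences and Noise:} We take case (G), any dimension $d$, and positions $1,\dots,n$. The source follows \eqref{eq:source} from $x_i=0$ for $i\le0$. Chunk 1 receives $\tilde h_0=x$. Link $k\ge1$ delivers $\tilde h_k=h_k+\sigma\xi_k$ to chunk $k+1$, where $\xi_k$ is fresh standard Gaussian noise and $0<\sigma\le1/2$. This models a precision of $b=\log_2(1/\sigma)$ bits.

\textbf{Side Information:} Chunk $k$ may also send finitely many \emph{side scalars}, which the head does not read. Each is attached to a position $i$ and is a linear function of what the chunk received at positions up to $i$. Each arrives with fresh $N(0,\sigma^2)$ noise. These functions may be designed with full knowledge of the source. A scalar of variance $v$ costs $\frac12\log(1+v/\sigma^2)$ nats, which is the information carried by that channel use. The \emph{rate} $R_k$ is the total cost on link $k$ divided by $n$. State-only exchange has $R_k=0$.

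\textbf{Training:} Chunk $k+1$ minimizes its local loss over all causal functions of what it receives, with $\tilde h_k$ as the consistency target. Let $\cF_{k,i}$ be the information delivered on link $k$ up to position $i$, and let $\hat y_{k,i}=\E[y_i\mid\cF_{k,i}]$. We average $\phi_k$ and $\cE_k$ over positions.

As in Lemma \ref{lem:local}, all variables are jointly Gaussian, and \eqref{eq:recursion} holds with $\tilde h_{k-1}$ in place of $h_{k-1}$. The floors are nondecreasing, and $\cE_K\ge\phi_k$ for $K>k$. Unrolling the recursion gives
\begin{equation}\label{eq:noisydev}
\frac1n\sum_{i=1}^n\E\|\tilde h_{k,i}-m_{k,i}\|^2\le C(\phi_{k-1}+\sigma^2).
\end{equation}
In this section, constants may depend on the source and on $\alpha_1,\dots,\alpha_k$. They do not depend on $n$, $\sigma$ or the side scalars.

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
For $j\le k$, the polynomial $\det M_j$ vanishes neither at the origin nor on the unit circle.
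\end{assumption}

This excludes only finitely many values of each $\theta_j$.\footnote{The polynomial $\det(tI+W(z))$ is monic in $t$, which settles $z=0$. If it had zeros with $|z|=1$ for infinitely many real $t$, so would an irreducible factor $Q(t,z)$ that is monic in $t$. These points are also zeros of $\bar Q(t,1/z)$. B\'ezout's theorem and monicity give $Q(t,z)=\bar Q(t,1/z)$. So $Q$ does not depend on $z$ and has finitely many roots $t$, a contradiction.} Counting zeros with multiplicity, define
\begin{equation}\label{eq:J}
J_k=\sum_{a\in\D:\ \det M_k(a)=0}\log\frac1{|a|}.
\end{equation}

\subsection{The Critical Rate}

The key step estimates the entropy of the delivered state in two ways. It allows for the fact that earlier losses have moved the state away from $m_k$.

\begin{lemma}[Entropy Balance]\label{lem:entropy}
Let $\Delta=\phi_{k-1}+\sigma^2+1/n$. Under Assumption \ref{ass:nondeg},
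\begin{equation}\label{eq:balance}
J_k-R_k\le C\sqrt{\phi_k+\Delta}+C\Delta\log(1/\sigma).
\end{equation}
\end{lemma}
\begin{proof}
Let $N=M_kG$. Let $\ent$ denote differential entropy minus $\frac12\log(2\pi e)$ per coordinate. Note that $\phi_k$ and $\Delta$ are bounded by a constant.

\emph{Upper bound.} Order the delivered variables by position, with the state first at each position. By the chain rule, their joint entropy is at most $\sum_i\ent(\tilde h_{k,i}\mid\cF_{k,i-1})$ plus the marginal entropies of the delivered side scalars. It is also at least $\ent(\tilde h_k)$ plus the entropies of their noises. Hence
\begin{equation}\label{eq:chain}
\ent(\tilde h_k)\le\sum_{i=1}^n\ent(\tilde h_{k,i}\mid\cF_{k,i-1})+nR_k .
\end{equation}
The receiver can estimate $x_j$ by $(\tilde h_{k,j}-(1-\theta_k)\hat y_{k,j})/\theta_k$. By \eqref{eq:noisydev}, the average squared error is at most $C(\phi_k+\Delta)$. Now $m_{k,i}$ equals $N(0)\varepsilon_i$ plus a fixed linear combination of $x_{i-1},\dots,x_{i-p}$. Substituting the estimates into this combination predicts $\tilde h_{k,i}$ from $\cF_{k,i-1}$. The average error covariance is at most
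\[
N(0)N(0)^\top+C\sqrt{\phi_k+\Delta}\,I .
\]
Since $\log\det$ is concave and $N(0)$ is invertible, \eqref{eq:chain} gives
\begin{equation}\label{eq:upper}
\tfrac1n\ent(\tilde h_k)\le\log|\det N(0)|+C\sqrt{\phi_k+\Delta}+R_k .
\end{equation}

\emph{Lower bound.} Write $\tilde h_k=Ag$, where the standard Gaussian vector $g$ lists $\varepsilon_1,\dots,\varepsilon_n$ and then all link noises. Let $s_1,\dots,s_{nd}$ be the ordered singular values of $A$. Then $\ent(\tilde h_k)=\sum_j\log s_j$. Each $s_j$ is at least $\sigma$, because $\xi_k$ is independent of $h_k$.

The matrix of $m_k$ is obtained by evaluating $N$ at the nilpotent shift on $n$ positions. Let $A^0$ be obtained by using the cyclic shift instead, padded with zero columns. The $l$-th powers of the two shifts differ by at most $\sqrt l$ in Frobenius norm, and the coefficients of $N$ decay exponentially. With \eqref{eq:noisydev}, this gives $\|A-A^0\|_F^2\le Cn\Delta$. Mirsky's inequality \cite{mirsky} bounds the Euclidean distance between the ordered singular values of two matrices by their Frobenius distance. So the singular values $s_j^0$ of $A^0$ satisfy
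\[
\sum_j(s_j-s_j^0)^2\le Cn\Delta .
\]
The $s_j^0$ are the singular values of $N$ at the $n$-th roots of unity. By Assumption \ref{ass:nondeg}, they lie in $[\eta,1/\eta]$ for a constant $\eta>0$. A Riemann sum and Jensen's formula give
\[
\frac1n\sum_j\log s_j^0=\log|\det N(0)|+J_k+O(1/n).
\]
If $s_j\ge\eta/2$, then $\log s_j\ge\log s_j^0-2|s_j-s_j^0|/\eta$. There are at most $Cn\Delta$ other indices, and for them $\log s_j\ge\log s_j^0-\log(1/(\eta\sigma))$. By Cauchy--Schwarz,
\[
\tfrac1n\ent(\tilde h_k)\ge\log|\det N(0)|+J_k-C\sqrt\Delta-C\Delta\log\tfrac1\sigma .
\]
Comparing with \eqref{eq:upper} proves the lemma.
\end{proof}

\begin{theorem}[Critical Rate]\label{thm:rate}
In the link model, fix $k\ge1$ and $\epsilon>0$, and let Assumption \ref{ass:nondeg} hold. There are $c,C_0,\sigma_0>0$ such that the following hold for all $\sigma\le\sigma_0$.
\begin{itemize}
\item[(i)] If $R_k\le J_k-\epsilon$ and $n\ge C_0\log(1/\sigma)$, then every choice of side scalars has
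\[
\cE_K\ge\phi_k\ge\frac{c}{\log(1/\sigma)}\qquad\text{for all }K>k .
\]
\item[(ii)] If, in addition, $J_j=0$ for all $j<k$, then $\phi_k\ge c$.
\item[(iii)] For every $n$, there are side scalars with $R_j\le J_j+\epsilon$ for all $j\le k$ such that
\[
\phi_k\le\sigma^c,\qquad\cE_{k+1}\le\theta_{k+1}^2\cE_0+\sigma^c .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Suppose that $\phi_k<c/\log(1/\sigma)$. Since $\phi_{k-1}\le\phi_k$, the right side of \eqref{eq:balance} is at most $C(c+1/C_0)+o(1)$ as $\sigma\to0$. This is less than $\epsilon$ for suitable $c,C_0,\sigma_0$, a contradiction.

(ii) For $j<k$, the filter $M_j^{-1}$ is causal and stable. Estimating $y$ by $WM_j^{-1}\tilde h_j$ and using \eqref{eq:noisydev} gives $\phi_j\le C(\phi_{j-1}+\sigma^2)$. Since $\phi_0=0$, we get $\Delta\le C\sigma^2+1/n$. For suitable $C_0,\sigma_0$, inequality \eqref{eq:balance} then yields $\epsilon\le C\sqrt{\phi_k}+\epsilon/2$.

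(iii) Errors below are root mean square errors at a single position. We prove by induction on $j$ that, for small $\sigma$, two statements hold with $\nu_j=\sigma^{c_j}$ and some $c_j\in(0,1]$. First, $\tilde h_{j,i}$ is within $\nu_j$ of $m_{j,i}$. Second, $x_i$ has a linear $\cF_{j,i}$-measurable estimate with error at most $\nu_j$. Both hold for $j=0$ with $c_0=1$.

Assume them for $j-1$, and write $\nu=\nu_{j-1}\ge\sigma$. Then $\hat y_{j-1,i}$ is within $C\nu$ of $y_i$, so $\tilde h_{j,i}$ is within $C\nu$ of $m_{j,i}$. Put $X_i=(x_i,\dots,x_{i-p+1})$. Solving $m_j=M_j(z)x$ for the newest token gives a recursion
\begin{equation}\label{eq:decoder}
X_i=\Phi X_{i-1}+\Psi m_{j,i},\qquad X_0=0 .
\end{equation}
The companion matrix $\Phi$ satisfies $\det(I-z\Phi)=\det M_j(z)/\det M_j(0)$, so it has no eigenvalue of modulus one. Split $\R^{dp}$ into its stable subspace and its real invariant subspaces for the eigenvalue moduli $e^\chi>1$. If the latter have dimensions $d_\chi$, then $\sum_\chi d_\chi\chi=J_j$.

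Fix a small $\delta\in(0,1/2)$, and let
\[
L_\chi=\lfloor(1-2\delta)\log(1/\nu)/\chi\rfloor .
\]
Every $L_\chi$ positions, chunk $j$ sends the $d_\chi$ corresponding coordinates of its estimate of $X_i$, multiplied by $\sigma/\nu$. Each costs at most $\log(1/\nu)+C$. The rate is therefore at most $J_j/(1-2\delta)+o(1)$, which is below $J_j+\epsilon$ for small $\delta$ and $\sigma$.

The receiver runs \eqref{eq:decoder} with $\tilde h_j$ in place of $m_j$. When side scalars arrive, it rescales them and resets that component, which then has error at most $C\nu$. Until the next reset, the error of that component is at most
\[
C\nu L_\chi^{dp}e^{\chi L_\chi}\le C\nu^{2\delta}\log^{dp}(1/\nu).
\]
The stable component always has error at most $C\nu$. Both statements follow with $\nu_j=\nu^\delta$.

Finally, $\phi_k\le C\nu_k^2$, and $h_{k+1,i}$ is within $C\nu_k$ of $m_{k+1,i}=y_i+\theta_{k+1}(x_i-y_i)$. This proves (iii) for any $c<c_k$.
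\end{proof}

Thus $J_k$ nats per token is the critical rate on link $k$. Above these rates, a floor of $\eta$ needs $O(\log(1/\eta))$ bits of precision. If one link falls short, long sequences need $\Omega(1/\eta)$ bits. For state-only exchange, apply (ii) at the first link with $J_k>0$. The floor then stays above a constant unless the precision is $\Omega(n)$ bits. By comparison, a pipeline that forwards $x$ and applies $W$ in its last chunk has excess loss $O(K\sigma^2)$ over the same links. The exponent obtained in (iii) deteriorates with $k$, and we do not claim that it is optimal.

\section{Examples}\label{sec:examples}

The numbers in this section are evaluations of the formulas above. They are not experiments.

\textbf{Equal Weights:} Take $W=0.9zI$, $\Sigma=I$ and $\alpha_k=1/2$. The first chunk loses nothing. The second has $t_2=1/3$ and creates the zero $a=-10/27$ in each coordinate. Applying \eqref{eq:firstloss} to each coordinate shows that the loss stays more than 12\% above the Bayes loss at every depth. The critical rate on the second link is $J_2=d\log2.7$ nats per token, or about 1.43 bits per coordinate.

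\textbf{Small Task Weights:} Table \ref{tab:price} evaluates \eqref{eq:price}. The end-to-end optimum retains all the predictable variance in every row.

\begin{table}[h]
\centering
\caption{Fraction of predictable variance retained as $\bar\alpha\to0$.}
\label{tab:price}
\begin{tabular}{ccc}
\toprule
$w_0$ & $w_1$ & Retained fraction\\
\midrule
$0$ & $\to0$ & $2/e\approx0.736$\\
$0$ & $0.25$ & $0.675$\\
$0$ & $0.81$ & $0.545$\\
$0$ & $\to1$ & $1/2$\\
$-0.5$ & $0.06$ & below $3\times10^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We studied local training with a consistency loss on linear autoregressive sources, under squared loss and with a readout that determines the state. Moving the state gradually from the token to the prediction can create zeros in the unit disc, and no later causal chunk can recover what they hide. We characterized when this happens, proved a constant loss for a broad scalar class, and computed the loss for second-order sources. For finite Gaussian sequences, we identified the rate of linear side information that prevents it. The design implication is that a gradually trained causal pipeline can need state that its head does not read. Two problems remain open: extending the critical rate to nonlinear sources, and determining whether transformers of limited capacity lose information in the same way on discrete text.

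\end{document}
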